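# The Computational Cost of Translation-Invariant Mixlet Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation-invariant mixlet segmentation combines the optimal mixlet models of all $N$ cyclic shifts of an image with $N$ pixels. The shifts share $O(N\log N)$ comparisons, but each comparison contains a mixture fit, and direct calculation takes order $N^2$ operations. We ask whether this cost can be avoided. For $L$ pure classes with known, positive densities, we give a deterministic algorithm that fits all shifts in $N\,\mathrm{poly}(L,\log N,1/\eta)$ arithmetic operations and gives up at most $\eta$ of penalized log-likelihood per region. It works in any fixed dimension $d\ge2$, with no sampling assumption and no bound on likelihood ratios. When $L=N^{o(1)}$, any inverse polynomial tolerance costs $N^{1+o(1)}$. If likelihood ratios are also bounded, that cost suffices to fit every square of dyadic side length in a planar image. In the other direction, a planar algorithm using $N^{2-\delta}\mathrm{poly}(L,\log(N/\eta))$ operations would decide satisfiability, with unrestricted clause width, exponentially faster than exhaustive search.

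**Index Terms** – Cycle spinning; leverage scores; mixture models; penalized likelihood; recursive dyadic partition.

## 1 Introduction

An estimator built on dyadic partitions depends on where the dyadic grid happens to fall. The usual remedy is to fit every cyclic shift of the data and combine the results (Coifman and Donoho 1995). This is affordable when the local model has a few sufficient statistics, since those of a square are sums over its four children.

Kolaczyk, Ju, and Gopal (2005), henceforth KJG, apply this remedy to *mixlets*. Each region of a mixlet model carries a label from a categorical tree, such as *forest*, and its pixels follow a mixture of the pure classes below that label. KJG observe that the $N$ shifts involve only $O(N\log N)$ distinct squares, and hence only that many comparison stages. Mixture weights, however, generally have no sufficient statistic of fixed dimension. Each stage contains an EM fit that reads its whole square, and the areas of the squares add up to order $N^2$. Measured in pixels read, sharing the squares saves only a logarithmic factor over fitting each shift separately.

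We ask whether the redundant mixlet system can actually be computed in near-linear time. It can, at a tolerance that is small beside the penalty. In the regime $L=O(\log N)$ studied by KJG, our algorithm takes $N\,\mathrm{polylog}\,N$ operations on every image.

The saving comes from the penalty. If a square is left unsplit, its weights must nearly maximize the likelihood of every block inside it, with a deficit governed by the perimeter of the block and not its area. Most pixels can then be replaced by polynomials of fixed degree, which add like sufficient statistics.

Section 2 states the problem and reviews related work. Section 3 gives the algorithm and its guarantees. Section 4 considers two more demanding tasks, fitting every square and fitting to very high accuracy. Section 5 contains discussion, and the proofs are in the appendix.

## 2 Background

### 2.1 Redundant Mixlet Systems

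Fix $d\ge2$. The pixels form the torus $\mathbb Z_n^d$, with $n=2^J\ge2$ and $N=n^d$. A *window* is a cube $z+[0,s)^d$, specified by its corner $z$ and a side $s\in\{1,2,4,\dots,n\}$. Halving its sides gives its $2^d$ children. Repeated halving gives its *descendants*, among which we count the window itself. The $N$ windows of side $n$ are the roots of the $N$ shifts.

The categorical tree has $L$ leaves, the pure classes, and $L_{\mathcal C}<2L$ labels in all. Consider a label $c$ with $l=l(c)$ pure classes below it. Let $a_i\in(0,\infty)^l$ list their densities at the measurement in pixel $i$. For a set of pixels $S$ and weights $\pi$ in the probability simplex, write
$$F_S(\pi)=\sum_{i\in S}\log\langle a_i,\pi\rangle,\qquad \Phi(S)=\max_\pi F_S(\pi),$$
with the label understood.

A model $\mathcal M$ for shift $z$ partitions the root with corner $z$ into $m(\mathcal M)$ descendants. Each region $R$ receives a label with $l(c)\le|R|$, and weights $\pi(R)$. KJG maximize
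$$\mathrm{CPL}(\mathcal M)=\sum_R\{F_R(\pi(R))-p_{c(R)}\},\qquad p_c=\tfrac83\log2+2\log L_{\mathcal C}+2\beta\{l(c)-1\}\log N. \tag{1}$$
Here $\beta>0$ is fixed, and $\sum_Rp_{c(R)}=2\,\mathrm{pen}(\mathcal M)$ in their notation. The weights vary continuously, as in their EM implementation.

**Definition 1.** *Let $0<\eta\le1$. To fit the redundant system to tolerance $\eta$ is to assign to every window either the instruction "split" or a label with weights, and to return numbers $\hat V_z$, so that the model $\hat{\mathcal M}_z$ read off from each root satisfies*
$$\max_{\mathcal M}\{\mathrm{CPL}(\mathcal M)-\eta\,m(\mathcal M)\}\ \le\ \hat V_z\ \le\ \mathrm{CPL}(\hat{\mathcal M}_z). \tag{2}$$
*The maximum is over the models for shift $z$.*

The pixel-wise votes and averaged weights used by KJG follow from this output in $O(NL\log N)$ further operations. One downward pass counts the shifts that reach each window, and a second accumulates labels and weights with those multiplicities.

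The input is the table of density values. We count arithmetic operations on real numbers, including comparisons, square roots and logarithms. Constants $C$, and the polynomials denoted by $\mathrm{poly}$, depend only on $d$ and $\beta$.

### 2.2 Related Literature

Translation-invariant tree pruning is known to be fast for models with sufficient statistics (Willett and Nowak 2004). The closest general substitute for such statistics is a global polynomial approximation of the log-likelihood (Huggins, Adams, and Broderick 2017). With bounded likelihood ratios, constant total error calls for degree of order $\log N$. The number of coefficients is then polylogarithmic for fixed $L$, but is a power of $N$ when $L\asymp\log N$. Tabulating over a grid of weights is likewise exponential in $L$.

Sampling coresets (Feldman and Langberg 2011) give relative error, and their size bounds are uninformative at constant additive error. Other methods reuse a nearby fit. Giordano, Jordan, and Broderick (2019) expand an estimator in the observation weights, under regularity conditions. Qian, Wang, and Zou (2025) reuse proxy fits in changepoint search, with guarantees under a sampling model. To our knowledge, no earlier method attains (2) on every input in time near-linear in $N$ and polynomial in $L$.

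Several of our tools are familiar. Treating a few terms exactly and aggregating the rest appears in the fast multipole method (Greengard and Rokhlin 1987) and in quantile regression (Portnoy and Koenker 1997). Functional pruning uses a penalty to restrict the relevant parameters (Maidstone et al. 2017). Cohen et al. (2015) show that downweighting a few rows makes all leverages small. Counting the doublings of a determinant is standard in online learning (Abbasi-Yadkori, Pál, and Szepesvári 2011). Our lower bound uses the variable splitting of Williams (2005), and is in the spirit of the high-accuracy hardness results of Backurs, Indyk, and Schmidt (2017).

## 3 Fitting All Shifts in Near-Linear Time

We work with one label at a time. Suppose for now that the entries of each $a_i$ have ratios at most $B$. Only $\log B$ will enter the cost, and this will let us remove the assumption.

### 3.1 Surrogate Likelihoods

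Let $r\ge2$ be even. Put $b=1+\log B$, $K=\binom{L+r}{r}$, and
$$P(u)=\sum_{j=1}^{r-1}(-1)^{j+1}\frac{u^j}{j}-bu^r .$$

**Lemma 1.** *The polynomial $P$ is concave on $\mathbb R$, and $0\le\log(1+u)-P(u)\le bu^r$ for $u\ge1/B-1$.*

Given weights $\sigma$, define
$$w_i=\frac{a_i}{\langle a_i,\sigma\rangle}-\mathbf 1,\qquad u_i(\pi)=\langle w_i,\pi\rangle=\frac{\langle a_i,\pi\rangle}{\langle a_i,\sigma\rangle}-1 .$$
To *expand* pixel $i$ about $\sigma$ is to replace $\log\langle a_i,\pi\rangle$ by $\log\langle a_i,\sigma\rangle+P(u_i(\pi))$.

A *surrogate* $\tilde F_S$ is obtained from $F_S$ by expanding some pixels, not necessarily about the same point. It is stored as one polynomial with at most $K$ coefficients, together with a list $E$ of the remaining *explicit* pixels. By Lemma 1, a surrogate is concave and $\tilde F_S\le F_S$ on the simplex. We call $F_S(\pi)-\tilde F_S(\pi)$ its *loss* at $\pi$.

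The next lemma shows that only a few explicit terms can vary much among near-maximizers.

**Lemma 2.** *Let $\tilde F$ be a surrogate with explicit list $E$. Let $t\ge1$, $0<\tau\le1$ and $\Lambda\ge L\log_2(1+NB^2)$. In $(K+|E|)\,\mathrm{poly}(L,r,\log(NB))$ operations one can find weights $\sigma$ and a set $E'\subset E$ with $|E\setminus E'|\le80L\Lambda t/\tau^2$, such that every $\pi$ with $\tilde F(\pi)\ge\max\tilde F-t$ satisfies*
$$\max_{i\in E'}|u_i(\pi)|\le\tau,\qquad\sum_{i\in E'}u_i(\pi)^2\le18t .$$

### 3.2 Consequences of the Penalty

Let $A=2^dJ(p_c+1)+L\log B$. Call a pair $(R,\pi)$ *plausible* if $\Phi(Q)-F_Q(\pi)\le A$ for every descendant $Q$ of $R$.

**Lemma 3.** *(a) Suppose a model maximizes $\mathrm{CPL}-\eta'm$ for some shift and some $\eta'\in[0,1]$. Then each of its regions with label $c$, together with its weights, is plausible.*

*(b) There is a constant $C_0$ with the following property. If $(R,\pi)$ is plausible and $X\subset R$ is a cube made of $\kappa^d$ descendants of equal side, then $\Phi(X)-F_X(\pi)\le C_0\kappa^{d-1}A$.*

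A surrogate therefore needs to be accurate only at plausible pairs. Elsewhere it can only understate the likelihood, which does no harm.

### 3.3 The Algorithm

One could apply Lemma 2 to each window and pass the result up the tree. The losses of all the small descendants of a window would then accumulate, so $\tau$ would have to be a negative power of $N$. We pay for a small $\tau$ with the factor $\kappa$ saved in Lemma 3(b), by working with blocks of many small cells. A window may cut through such a block, and the third step below deals with this.

Let $r\ge4d+2$ be even and let $\xi\in(0,1]$ be a target loss. Set
$$\Lambda=C_1L\log(NLAB/\xi),\qquad \tau_0^{\,r-2}=\frac{\xi}{320\cdot8^d\,bL\Lambda AJ^{d+1}}, \tag{3}$$
where $C_1$ is a large constant.

Fix a side $s$ with $2\le s\le n/2$. We construct a surrogate for the *upper child* $z+[s/2,s)^d$ of every window of that side. The other children are treated in separate runs, with the axes reflected.

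Take $q=1,2,4,\dots,s/2$ in turn. The windows of side $q$, called *cells*, form $q^d$ grids, each of which partitions the torus. A cell starts with the sum of its children's surrogates, or with its exact log-likelihood if $q=1$. Let $\kappa$ be the largest of $1,2,4,\dots$ with $2J\kappa^2q\le s$, and let $\kappa=1$ if there is none. Put
$$\tau^2=\tau_0^2/\kappa,\qquad\tau_1^2=\tau^2/(1+\Lambda).$$
In each grid, carry out three steps.

1. **Cells.** Apply Lemma 2 to each cell with $t=A+1$ and threshold $\tau$. Expand the pixels of $E'$ about $\sigma$.

2. **Tiles.** Group the cells into a regular array of cubes of $\kappa^d$ cells, called *tiles*. Apply Lemma 2 to the sum of the surrogates in each tile, with $t=C_0\kappa^{d-1}A+1$ and threshold $\tau_1$. Call the pixels of $E'$ *candidates*. Define their vectors $w_i$ using that tile's $\sigma$, but do not yet expand them.

3. **Chains.** Divide the tiles into chains of $\kappa$ tiles, each obtained from the previous one by adding $\kappa q(1,\dots,1)$. Traverse each chain in order, starting with $M=\tau_1^2I$. If every candidate of the current tile has $w_i^\top M^{-1}w_i\le1$, expand them all, each within the surrogate of its own cell. Otherwise leave the tile unchanged, and add $w_iw_i^\top$ to $M$ for one candidate that violates the inequality.

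At the end, add the surrogates of the $2^d$ children of each window $R$ of side $s$. Maximize the sum $\tilde F_R$ to within $\xi$, obtaining $\hat\pi_R$ and $\hat\Phi_R=\tilde F_R(\hat\pi_R)$. For sides $1$ and $n$ use $\tilde F_R=F_R$; side $n$ needs only one fit.

Finally, run KJG's pruning recursion with $\hat\Phi$ in place of $\Phi$. The value of a window is the larger of the best $\hat\Phi_R-p_c$ over allowed labels and the sum of its children's values.

### 3.4 Theoretical Evaluation

**Theorem 1.** *Fix $d\ge2$. For every table of positive density values, every $\eta\in(0,1]$ and every even $r\ge4d+2$, the redundant system can be fitted to tolerance $\eta$, deterministically, in*
$$N\binom{L+r}{r}\,\eta^{-2/(r-2)}\,\mathrm{poly}\big(L,r,\log(N/\eta)\big) \tag{4}$$
*operations. No bound on the likelihood ratios is required.*

Taking $r=4d+2$ gives $N\,\mathrm{poly}(L,\log N,1/\eta)$. For planar images, polynomials of degree ten thus suffice at every image size.

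If $L=N^{o(1)}$ and $\eta=N^{-a-1}$ for a fixed $a>0$, we may let $r\to\infty$ with $r\log(L+1)=o(\log N)$. The cost is then $N^{1+o(1)}$, and every shift is fitted to within $N^{-a}$ of its exact optimum.

A constant tolerance is enough for statistical purposes. The following is the oracle inequality behind KJG's risk bound (Kolaczyk and Nowak 2004), with two small extra terms. It asks for $\beta\ge1$, where KJG use $\beta=1/2$.

**Corollary 1.** *Suppose the measurements are independent, with densities $f_i$ and joint density $f$. Let $\beta\ge1$ and $L\le N/2$. After its weights are rounded as described in the appendix, each computed model $\hat{\mathcal M}_z$ has pixel densities $\hat f_i$ satisfying*
$$E\sum_iH^2(f_i,\hat f_i)\le\inf_{\mathcal M}\{\mathrm{KL}(f,f_{\mathcal M})+2\,\mathrm{pen}(\mathcal M)+\eta\,m(\mathcal M)\}+2L .$$
*Here $H$ is Hellinger distance, $\mathrm{KL}$ is Kullback–Leibler divergence, and $\mathcal M$ ranges over the models for shift $z$.*

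## 4 Two More Demanding Tasks

### 4.1 Fitting Every Window

Theorem 1 may fit badly the windows that would be split anyway. Accurate fits of all windows are wanted for moving-window maps of class proportions, or for comparing arbitrary penalties. In the plane these too can be had in almost linear time.

**Theorem 2.** *Fix $d\ge2$, and suppose the density values at each pixel have ratios at most $B$. Let $r\ge2$ be even and $\eta\in(0,1]$. In*
$$N^{2-2/d}\binom{L+r}{r}(N/\eta)^{2/r}\,\mathrm{poly}\big(L,B,r,\log(N/\eta)\big)$$
*operations one can compute, for every label and every window $R$, weights $\hat\pi_R$ and a number $\hat\Phi_R$ with $\Phi(R)-\eta\le\hat\Phi_R\le F_R(\hat\pi_R)$.*

For $d=2$, $LB=N^{o(1)}$ and inverse polynomial $\eta$, a slowly growing $r$ gives cost $N^{1+o(1)}$.

### 4.2 Fitting to Very High Accuracy

A single concave fit has cost polynomial in $\log(1/\eta)$. We give evidence that a subquadratic algorithm for the redundant system cannot share this property.

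**Theorem 3.** *Let $d=2$ and $0<\delta<1$. Suppose the redundant system can be fitted to tolerance $\eta$ in $N^{2-\delta}\mathrm{poly}(L,\log(N/\eta))$ operations, even if only for tables with entries in $[1,2]$ and categorical trees of depth one. Then the same machine can decide satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses, of any width, in $2^{(1-\delta/2)\nu}\mathrm{poly}(\nu,\mu)$ operations.*

The reduction uses rational inputs of polynomial length, so it also applies to machines that count bit operations. It does not rely on the fixed-width strong exponential time hypothesis, which was refuted in 2026. The version for unrestricted width is not known to fail (Kundu et al. 2026).

## 5 Discussion

The near-linear cost suggested by KJG's count of comparisons is attainable up to a factor polynomial in $L$ and $\log N$. Those factors are large, and we make no claim that the algorithm as stated is faster than EM on images of practical size. Our guarantees also concern the criterion (1), so nearly tied labels may be resolved differently from an exact calculation.

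Two questions remain about fitting every window. We do not know whether the exponent $2-2/d$ is necessary when $d\ge3$. Nor do we know whether the dependence on $B$ in Theorem 2 can be made polylogarithmic.

## 6 Appendix

We use the following bound for the ellipsoid method (Bubeck 2015, Theorem 2.4). Suppose a convex body in $\mathbb R^k$ contains a ball of radius $\rho_1$ and lies in a given ball of radius $\rho_2$. A concave function on it with values in $[-V,V]$ can be maximized to within $\xi$ using $O(k^2\log(2V\rho_2/\rho_1\xi))$ calls for values, gradients and separating hyperplanes. For $k=1$, bisection serves.

The oscillation of a surrogate on the simplex is at most $2N(r+b)B^r$. It can therefore be maximized to within $\xi$ in $(K+|E|)\,\mathrm{poly}(L,r,\log(NB/\xi))$ operations.

### Proof of Lemma 1

We have
$$\log(1+u)-P(u)=bu^r-\int_0^u\frac{v^{r-1}}{1+v}\,dv .$$
The integral is nonnegative because $r$ is even. For $u\ge0$ it is at most $u^r/r$. For $1/B-1\le u<0$ it equals
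$$\sum_{j\ge r}|u|^j/j\le u^r\{1-\log(1-|u|)\}\le bu^r .$$
This proves the bounds.

For $u\le0$, every term of $-P''(u)=\sum_{j=1}^{r-2}j(-u)^{j-1}+br(r-1)u^{r-2}$ is nonnegative. For $u\ge0$, the derivative $P'(u)=(1+u)^{-1}-u^{r-1}\{br-(1+u)^{-1}\}$ is decreasing. Hence $P$ is concave. ∎

### Proof of Lemma 2

Compute $\sigma$ with $\tilde F(\sigma)\ge\max\tilde F-1$. Put $h=\tau^2/(20t)$ and $M(S)=I+\sum_{i\in S}w_iw_i^\top$. Since $\|w_i\|^2\le lB^2$,
$$1\le\det M(S)\le(1+NB^2)^L\le2^\Lambda .$$

Start from $S=E$. In each round, delete all $i\in S$ with $w_i^\top M(S)^{-1}w_i>h/2$. These quantities sum to at most $L$, so at most $2L/h$ pixels are deleted. Stop after the first round in which the determinant keeps at least half its value, and let $E'$ be what remains. There are at most $1+L\log_2(1+NB^2)\le2\Lambda$ rounds, which gives the size and cost bounds.

In the last round, the eigenvalues of the new matrix relative to the old lie in $(0,1]$ and have product at least $1/2$. Each is therefore at least $1/2$, and so
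$$w_i^\top M(E')^{-1}w_i\le h\qquad(i\in E'). \tag{5}$$

The set $\mathcal K=\{\pi:\tilde F(\pi)\ge\max\tilde F-t\}$ is convex and contains $\sigma$. Let $\pi\in\mathcal K$ satisfy $\max_{E'}|u_i(\pi)|\le\tau$. The polynomial part of $\tilde F$ is concave, so
$$2t\ \ge\ 2\tilde F\Big(\frac{\sigma+\pi}2\Big)-\tilde F(\sigma)-\tilde F(\pi)\ \ge\ \sum_{i\in E}\log\Big(1+\frac{u_i^2}{4(1+u_i)}\Big)\ \ge\ \frac19\sum_{i\in E'}u_i^2 .$$
By (5) and the Cauchy–Schwarz inequality, for $i\in E'$,
$$u_i^2\le h\,\pi^\top M(E')\pi\le h(1+18t)<\tau^2 .$$
Thus the continuous function $\max_{E'}|u_i|$ never equals $\tau$ on $\mathcal K$. It vanishes at $\sigma$, so it is below $\tau$ throughout $\mathcal K$. Both conclusions follow. ∎

### Proof of Lemma 3

(a) If $|Q|<l(c)$, then $\Phi(Q)-F_Q(\pi)\le L\log B$. Otherwise, split $R$ along the path to $Q$. This adds at most $(2^d-1)J$ regions, all at least as large as $Q$. Give all the pieces label $c$, use maximizing weights on $Q$, and keep $\pi$ elsewhere. Optimality implies $\Phi(Q)-F_Q(\pi)\le(2^d-1)J(p_c+\eta')$.

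(b) Let $q$ be the common side. Partition $X$ into the maximal descendants of $R$ that it contains. Unless $X=R$, the parent of each crosses a face of $X$. Hence at most $C(\kappa/2^j)^{d-1}$ of them have side $2^jq$. Since $d\ge2$, there are at most $C_0\kappa^{d-1}$ in all. Sum their plausibility inequalities, using that $\Phi$ is subadditive over disjoint sets. ∎

### Proof of Theorem 1

We first analyze the algorithm under a ratio bound $B$.

*Number of explicit pixels.* By (3), $\tau_1^{-2}$ is bounded by a fixed polynomial in $\Lambda$ and $NLAB/\xi$. We may therefore choose $C_1$ so that
$$L\log_2(1+NB^2/\tau_1^2)\le\Lambda .$$
Each update in Step 3 more than doubles $\det(M/\tau_1^2)$. This determinant starts at $1$ and never exceeds $2^\Lambda$. So a chain has at most $\Lambda$ updates.

After Step 1, every cell has at most
$$e=160L\Lambda A/\tau^2=160L\Lambda A\,\kappa/\tau_0^2$$
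explicit pixels. The tiles that cause updates form a fraction at most $\Lambda/\kappa$ of all tiles. Averaged over the grid, they contribute at most $e\Lambda/\kappa$ explicit pixels per cell.

Every other tile retains at most
$$CL\Lambda A\kappa^{d-1}/\tau_1^2\le CL\Lambda^2A\,\kappa^d/\tau_0^2$$
explicit pixels among its $\kappa^d$ cells. Thus every grid ends with an average of at most
$$\bar e=CL\Lambda^2A/\tau_0^2$$
explicit pixels per cell. This bound does not involve $\kappa$, and it holds for all data.

*Cost.* Each grid of side $2q$ inherits its lists from a single grid of side $q$. At each scale, the $N$ cells therefore start with at most $2^dN\bar e$ explicit pixels in total. Expanding one pixel costs $K\,\mathrm{poly}(L,r)$. Summing over scales, sides, children and labels, and including the final fits, gives
$$NK\,\xi^{-2/(r-2)}\,\mathrm{poly}\big(L,r,\log(NB/\xi)\big) \tag{6}$$
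operations. We have used that $A$ is polynomial in $L$ and $\log(NB)$.

*Accuracy.* Fix a plausible pair $(R,\pi)$ with $2\le s\le n/2$, and choose coordinates so that $R=[0,s)^d$. All losses below are evaluated at $\pi$. Define the shrinking cubes
$$Y_j=[\,js/(2J),\ s\,)^d .$$
We claim that every descendant $Q\subset Y_j$ of side $q=2^j$ enters Step 1 with loss at most $(j/J)\,\xi|Q|/|R|$. This holds for $j=0$. Assume it for $j$.

Since $s/q<8J\kappa^2$ and $r-2\ge4d$, the choice (3) gives
$$160\,bL\Lambda A\,\tau^{r-2}\le160\,bL\Lambda A\,\tau_0^{r-2}\kappa^{-2d}\le\frac{\xi}{2J}\frac{|Q|}{|R|}. \tag{7}$$

For a cell $Q\subset Y_j$ descending from $R$, plausibility and the induction hypothesis give
$$\tilde F_Q(\pi)\ge\Phi(Q)-A-1\ge\max\tilde F_Q-(A+1).$$
By Lemmas 1 and 2, Step 1 adds at most $18(A+1)b\tau^{r-2}$ to its loss. This is within the bound (7).

After Step 1, every tile $X\subset Y_j$ in the same grid thus has loss at most $1$. By Lemma 3(b),
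$$\tilde F_X(\pi)\ge\max\tilde F_X-C_0\kappa^{d-1}A-1 .$$
Hence all candidates of such a tile satisfy $|\langle w_i,\pi\rangle|\le\tau_1$.

Now let the cell $Q$ lie in $Y_{j+1}$. Its own tile need not lie in $R$. However, the earlier tiles of its chain lie below $Q$ in every coordinate, by less than $\kappa^2q$. If there are any, then $\kappa>1$ and $\kappa^2q\le s/(2J)$, so they all lie in $Y_j$. When the tile of $Q$ is reached, therefore,
$$\pi^\top M\pi\le(1+\Lambda)\tau_1^2=\tau^2 .$$
Every pixel of $Q$ expanded in Step 3 has $w_i^\top M^{-1}w_i\le1$, and so $|u_i(\pi)|\le\tau$. There are at most $e$ such pixels. They add at most $eb\tau^r$ to the loss, which is the left side of (7).

Steps 1 and 3 together thus add at most $(\xi/J)|Q|/|R|$ to each cell in $Y_{j+1}$. Summing over children proves the claim for $j+1$. The upper child of $R$ lies in $Y_J$, so its final loss is at most $2^{-d}\xi$. Adding the $2^d$ children shows that
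$$\hat\Phi_R\ge F_R(\pi)-2\xi\quad\text{for every plausible }(R,\pi). \tag{8}$$
For sides $1$ and $n$, (8) is immediate. For every window, $\hat\Phi_R\le F_R(\hat\pi_R)$.

*Removing the ratio bound.* Let $\epsilon=\eta/(8N)$. For each label, replace $a_i$ by $a_i'=(1-\epsilon)a_i+\epsilon\bar a_i\mathbf 1$, where $\bar a_i$ is the mean of its entries. The new ratios are at most $B=L/\epsilon$. Write $\mathrm{CPL}'$ for the new criterion. Every model satisfies
$$\mathrm{CPL}'\ge\mathrm{CPL}+N\log(1-\epsilon)\ge\mathrm{CPL}-\eta/4 .$$

Run the algorithm on the new table with $\xi=\eta/4$, and let $\hat V_z$ be the value it finds at root $z$. Let $\mathcal M^\circ$ maximize $\mathrm{CPL}'-(\eta/2)m$ for this shift. By Lemma 3(a) and (8), for every model $\mathcal M$,
$$\hat V_z\ge\mathrm{CPL}'(\mathcal M^\circ)-\tfrac\eta2m(\mathcal M^\circ)\ge\mathrm{CPL}'(\mathcal M)-\tfrac\eta2m(\mathcal M)\ge\mathrm{CPL}(\mathcal M)-\eta\,m(\mathcal M).$$

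The selected model has $\mathrm{CPL}'\ge\hat V_z$. Replace each of its weight vectors $\pi$ by $(1-\epsilon)\pi+\epsilon\mathbf 1/l$. The result has that same value under the original criterion. This proves (2), and (6) becomes (4). ∎

### Proof of Corollary 1

Round each weight vector $\pi$ to a probability vector $\pi'\ge(1-l/N)\pi$ whose entries are positive multiples of $1/N$. This is possible because $\sum_\ell\max(1,\lceil(N-l)\pi_\ell\rceil)\le N$. It lowers the criterion by at most $2L$.

There are at most $N^{l-1}$ such vectors, and a tree with $m$ leaves has a prefix code of at most $4m/3$ bits. Since $\beta\ge1$, the rounded models satisfy $\sum e^{-\mathrm{pen}(\mathcal M)}\le1$.

Let $\alpha(\mathcal M)=\int\sqrt{ff_{\mathcal M}}$. Summing over rounded models,
$$E\sum_{\mathcal M}e^{-\mathrm{pen}(\mathcal M)}\frac{\sqrt{f_{\mathcal M}/f}}{\alpha(\mathcal M)}\le1 .$$
Keep only the term of the rounded output $\mathcal M'$ and apply Jensen's inequality. This gives
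$$E\{-2\log\alpha(\mathcal M')\}\le E\{\log f-\mathrm{CPL}(\mathcal M')\}.$$
By independence, the left side is at least $E\sum_iH^2(f_i,\hat f_i)$. The right side is bounded using (2). ∎

### Proof of Theorem 2

Fix a label and rescale each $a_i$ to lie in $[1,B]^l$. The resulting additive constants are easily summed over windows. Let $\pi_S$ maximize $F_S$, and put
$$G(S)=I+\sum_{i\in S}a_ia_i^\top,\qquad\psi(S)=\log\det G(S)\in[0,\ L\log(1+NB^2)] .$$

Side $n$ needs one fit. For a side $s\le n/2$, divide the corners into $N/s^d$ cubes of side $s$. It suffices to treat $[0,s)^d$, whose windows lie in $[0,2s)^d$.

For a dyadic subcube $Z$ of side $t$, let $S_Z$ and $T_Z$ be the intersection and the union of the windows with corner in $Z$. Both are boxes. Define
$$k_Z=|T_Z\setminus S_Z|\le Cts^{d-1},\qquad\gamma_Z=1-e^{\psi(S_Z)-\psi(T_Z)},\qquad\rho_Z=16B^4(1+k_Z\gamma_Z).$$
The eigenvalue argument leading to (5) gives $G(S_Z)\succeq(1-\gamma_Z)G(T_Z)$.

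*Stability.* Write $S=S_Z$. Let $S\subset X\subset T_Z$ and $F_S(\sigma)\ge\Phi(S)-1$. We show that
$$(\pi_X-\sigma)^\top G(S)(\pi_X-\sigma)\le\rho_Z. \tag{9}$$

Put $v=\pi_X-\pi_S$, $v_i=\langle a_i,v\rangle$ and $y=v^\top G(X)v$. First-order optimality gives
$$\sum_{S}\frac{v_i}{\langle a_i,\pi_S\rangle}\le0\le\sum_X\frac{v_i}{\langle a_i,\pi_X\rangle}.$$
Subtracting, and using $G(X)-G(S)\preceq\gamma_ZG(X)$, we obtain
$$B^{-2}\sum_Xv_i^2\le\sum_X\frac{v_i^2}{\langle a_i,\pi_S\rangle\langle a_i,\pi_X\rangle}\le\sum_{X\setminus S}|v_i|\le\sqrt{k_Z\gamma_Z\,y}.$$
Since $\|v\|^2\le2$, we have $y\le2+B^2\sqrt{k_Z\gamma_Zy}$, and hence $y\le4+B^4k_Z\gamma_Z$.

Also, $-\nabla^2F_S\succeq B^{-2}(G(S)-I)$ gives $(\sigma-\pi_S)^\top G(S)(\sigma-\pi_S)\le2+2B^2$. These two bounds imply (9).

*Algorithm.* Let $\tau^r=\eta/(2Nb)$. Visit the cubes $Z$ from large to small, starting with all pixels explicit. Each $Z$ inherits its parent's explicit list, restricted to $T_Z$.

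Form a surrogate for $S_Z$ from this list and from the expansions made at the ancestors of $Z$. Maximize it to within $\eta/2$, obtaining $\sigma_Z$. Then expand about $\sigma_Z$ every listed pixel with
$$a_i^\top G(S_Z)^{-1}a_i\le\tau^2/\rho_Z .$$

For an ancestor $Z'$ we have $S_{Z'}\subset S_Z\subset T_{Z'}$. By induction and (9), every expansion made at $Z'$ has $|u_i(\pi_{S_Z})|\le\tau$. The surrogate for $S_Z$ thus has loss at most $\eta/2$ at $\pi_{S_Z}$, and its computed value is at least $\Phi(S_Z)-\eta$. This continues the induction. When $t=1$, the set $S_Z$ is a window and we have the required fit.

To retrieve sums over boxes, each $Z$ stores the sum of its new polynomials over every product of dyadic intervals that contains one of their pixels. A pixel lies in $O(J^d)$ such products, and a box is a disjoint union of $O(J^d)$ of them. The matrices $G$ are retrieved in the same way.

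*Cost.* At most $2L\rho_Z/\tau^2$ pixels remain explicit at $Z$. If $\gamma_Z\le1/2$, this holds because the quantities $a_i^\top G(S_Z)^{-1}a_i$ sum to at most $2L$ over $T_Z$. If $\gamma_Z>1/2$, they sum to at most $L$ over $S_Z$, and there are only $k_Z\le\rho_Z$ other pixels.

It remains to sum $\rho_Z$. Cut $[0,2s)^d$ at its centre into $2^d$ orthants $O$. The increments of $\psi$ decrease as the base set grows, so
$$\gamma_Z\le\psi(T_Z)-\psi(S_Z)\le\sum_O\{\psi(T_Z\cap O)-\psi(S_Z\cap O)\}.$$
Let $\omega\in\{\pm1\}^d$ point from the centre into $O$. Then $T_Z\cap O\subset S_{Z+t\omega}\cap O$ whenever $Z+t\omega\subset[0,s)^d$. The terms for $O$ therefore telescope along diagonals in direction $\omega$, of which there are at most $d(s/t)^{d-1}$.

Summing over the cubes of side $t$,
$$\sum_Z\gamma_Z\le C(s/t)^{d-1}L\log(1+NB^2),\qquad\sum_Z\rho_Z\le CB^4s^{2d-2}L\log(1+NB^2).$$
Multiply by the $N/s^d$ blocks, by the factor $2L/\tau^2$, and by the cost of handling one pixel. Since $Ns^{d-2}\le N^{2-2/d}$, summing over $t$, $s$ and labels gives the theorem. ∎

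### Proof of Theorem 3

We build two nearly identical images. Shifts will encode assignments of half the variables. The difference between the two optimal values will reveal whether such an assignment extends to a satisfying one.

*Classes.* Assume that $4$ divides $\nu$ and that $\mu$ is even. Split the variables into groups $0,1,2$, of sizes $\nu/2,\nu/4,\nu/4$. Let $q$ be the least power of two above $C\mu2^{\nu/4}$, with $C$ large, and let $n=8q$. For $h=1,2$, index the assignments of group $h$, with repetitions, by $y\in\{0,\dots,q-1\}$.

The $L=4\mu$ classes are the triples $(j,v_1,v_2)$, where $j$ is a clause and $v_1,v_2\in\{0,1\}$. Let $U_h(y)$ be the set of classes whose $v_h$ correctly records whether $y$ satisfies clause $j$. Then $U_1(y_1)\cap U_2(y_2)$ has exactly one class per clause. Let $\pi^0$ be uniform on it.

A pure label costs $p_c>3$. The one mixed label costs $p_*=O(q\log q)$.

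*Two polynomials.* Put $\theta=N^{-2\mu-12}$, $\zeta=\theta^{3\mu}$, and
$$D(x)=\prod_{k=1}^\mu(1+k\theta x),\qquad W(x)=x(x-1)\cdots(x-\mu+1).$$
At the points $-1/\{(k+\frac12)\theta\}$, $0\le k\le\mu$, the signs of $D$ alternate, and
$$|D|\ge(2\mu+1)^{-\mu}>\zeta(3/\theta)^\mu\ge\zeta|W| .$$
Hence $D+\zeta W=\prod_{k=1}^\mu(1+\theta_kx)$, with $|\theta_k-k\theta|<\theta/2$.

*The images.* Every pixel has the vector $\mathbf 1$, except for three kinds.

- **Steering pixels.** The steering pixel for class $\ell$ has entry $1+N^{-2}$ at $\ell$, and $1$ elsewhere. Within rows $[2q,4q)$, and for each $y$, column $2y$ holds one for each class outside $U_1(y)$. Column $2y+1$ holds one for each class in $U_1(y)$, and column $4q+2y+1$ holds one for every class. Do the same for $U_2$, with rows and columns exchanged.

- **Test pixels.** In $[2q,3q)^2$ place $\mu$ pixels for each assignment $y_0$ of group $0$. Call $(j,v_1,v_2)$ *good* for $y_0$ if $v_1=1$, or $v_2=1$, or $y_0$ satisfies clause $j$. On good classes, the $k$th pixel has entry $1+\mu k\theta$ in the first image and $1+\mu\theta_k$ in the second. Its other entries are $1$.

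- **Forcing pixels.** Type I has entry $2$ on classes with $j\le\mu/2$, and $1$ on the rest. Type II is the reverse. Fill $[3q,4q)^2$ with a checkerboard of the two types, and $[7q,8q)^2$ with type I.

In any model, the test pixels contribute between $0$ and $N^2\theta$ to the log-likelihood. Together with the steering pixels they contribute between $0$ and $1$.

Consider the shift $z=(2y_1+1,2y_2+1)$, and the child $R=z+[0,4q)^2$ of its root. It contains the test pixels and the checkerboard. The solid patch lies in the opposite child.

*Every optimal model has $R$ as a mixed region.* A model that leaves the root unsplit has criterion at most
$$q^2\max_{0\le x\le1}\{\tfrac32\log(1+x)+\tfrac12\log(2-x)\}+1=\tfrac32q^2\log2+1 .$$
One split attains at least $q^2\log3-4p_*$, which is larger. So the root is split.

Consider a submodel on $R$ with $m$ regions. Each region meets the checkerboard in a rectangle, whose type counts differ by at most one. A pair of opposite types contributes at most $2\log\frac32$, and exactly $\log2$ under a pure label. An unpaired pixel contributes at most $\log 2$.

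If all labels are pure, the criterion is therefore at most $\frac12q^2\log2$. If some label is mixed and $m\ge4$, it is at most
$$q^2\log\tfrac32+m+1-p_*-3(m-1).$$
Both bounds are below $q^2\log\frac32-p_*$, which a single mixed region attains.

*Its weights are close to $\pi^0$.* The number of steering pixels for class $\ell$ in $R$ is
$$n_\ell=2q-2+1\{\ell\in U_1(y_1)\}+1\{\ell\in U_2(y_2)\}.$$
Their log-likelihood is $\Psi(\pi)=\sum_\ell n_\ell\log(1+N^{-2}\pi_\ell)$. At $\pi^0$, its partial derivatives are equal on the support and smaller off it. So $\pi^0$ maximizes $\Psi$, and strong concavity gives
$$\Psi(\pi^0)-\Psi(\pi)\ge N^{-4}\|\pi-\pi^0\|^2 .$$
The checkerboard likelihood is also maximal at $\pi^0$. In both images, the optimal weights on $R$ therefore satisfy $\|\pi-\pi^0\|\le N^3\sqrt\theta$.

*Reading off satisfiability.* Let $x(y_0,\pi)\in[0,\mu]$ be $\mu$ times the weight of the classes good for $y_0$. At $\pi^0$, this is the number of clauses satisfied by $(y_0,y_1,y_2)$. The second optimal value minus the first lies between the values of
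$$\sum_{y_0}\log\Big(1+\zeta\,\frac{W(x(y_0,\pi))}{D(x(y_0,\pi))}\Big) \tag{10}$$
at the two optimal weight vectors.

On $[0,\mu]$ we have $1\le D\le2$ and $|W'|\le N^\mu$. At either optimizer, then,
$$\sum_{y_0}\big|W(x(y_0,\pi))-W(x(y_0,\pi^0))\big|\le N^{\mu+5}\sqrt\theta=1/N .$$
Now $W$ vanishes at $0,\dots,\mu-1$, and $W(\mu)=\mu!\ge2$. Hence (10) is at most $2\zeta/N$ if $(y_1,y_2)$ has no satisfying extension, and at least $\zeta/3$ if it has one.

Take $\eta=\zeta/(100N)$. Compute the $\theta_k$ by bisection to within $\eta/N^2$, which changes any criterion by at most $\eta$. By (2), the numbers $\hat V_z$ are within $N\eta$ of the optimal values, so two calls to the algorithm decide satisfiability. Since $N=O(\mu^22^{\nu/2})$ and $\log(N/\eta)=O(\mu^2\log N)$, the cost is as stated. ∎
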